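# How Independent Is Independent Enough: A Sharp Threshold for Separating Common and Salient Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Contrastive Analysis splits a latent vector into a common and a salient code. Soumm et al. proved that reconstruction, pinning on background samples and exact independence of the codes recover the true factors. We determine how much mutual information $\varepsilon$ between the codes can be tolerated, for bounded factors and bounded deterministic encoders that meet the other two conditions exactly. If the factors lie in complementary linear subspaces, the mean squared error is $O(\varepsilon/p)$, where $p$ is the background fraction, and this order is optimal. If the supports form a direct sum only as sets, no uniform stability bound exists, even on the real line. When a $\Lambda$-Lipschitz map approximates the true separator in mean square, the critical level for fixed $p$ and dimension $d$ is $\varepsilon=\Lambda^{-d+o(1)}$. The lower bound combines parabolas over finite fields with a tool from secure computation.

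## 1 Introduction

Many representation learning methods compare two datasets to find what they share and what sets one apart. In **Contrastive Analysis (CA)**, a *background* dataset is generated by common factors alone, while a *target* dataset also carries a salient factor [2]. Recent methods write the latent vector of an image as the sum of a common and a salient code, and edit images by exchanging the summands [1, 3, 4].

Consider brain scans with and without a tumor. Removing the salient code should remove the tumor and preserve the anatomy, so the learned split must be the true one. Soumm et al. [1, Theorem 1] guarantee this under three conditions: the codes sum to the input, the salient code vanishes exactly on the background, and the codes are independent. Training can only approach the third condition.

In this work, **we determine how far that theorem extends to nearly independent codes**. The answer depends on how its direct-sum assumption is read. The appendix of [1] uses linear subspaces. Its main text uses the images of two maps, and its proof needs only that the bounded factors be functions of their sum. Both readings give exact identifiability, but their stability is very different.

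All our results concern bounded factors and bounded deterministic encoders with exact reconstruction and pinning.

- **Optimal stability for linear sums.** The mean squared error is at most $1024\,\varepsilon/p$, whatever the dimension and the angle between the subspaces. The order is attained (Theorem 1).
- **A guarantee for nonlinear sums.** Fix $d$, $p$ and $\gamma>0$. If $\varepsilon\le\Lambda^{-(1+\gamma)d}$, the error is at most twice that of the best $\Lambda$-Lipschitz separator, plus a term that vanishes as $\Lambda\to\infty$ (Theorem 2).
- **A matching lower bound.** With $\varepsilon\le\Lambda^{-(1-\gamma)d}$ and $p\le1/2$, the error can stay above a constant $c_\gamma>0$ although the best $\Lambda$-Lipschitz separator is arbitrarily accurate. In high dimension, $\varepsilon\le2^{-d}$ does not suffice even for bounded $\Lambda$ (Theorem 3).

## 2 Related Works

**Identifiability in CA.** The closest result is [1, Theorem 1], whose characteristic-function argument is the starting point for Theorem 2. Lopez et al. [5] identify the latent blocks of contrastive models with piecewise affine decoders. Both results require exact distributional identities. We know of no earlier quantitative bound for the additive problem.

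**Stability.** Buchholz and Schölkopf [6] prove approximate identifiability for nearly isometric mixing maps, keeping the sources exactly independent. Wu [7] obtains a qualitative modulus of stability over model classes of bounded complexity. Stability of decompositions into independent summands is also a classical topic for the normal law; see [8]. Here the summands are arbitrary bounded vectors, and they must be recovered sample by sample.

**Tools.** Complementary sums of parabolas go back to Ruzsa [9]. We use them in the form given by Cilleruelo, Ruzsa and Vinuesa [10, Lemma 3.2], who also combine them with Weil's bound. Our discrete Gaussian estimates are standard [11, 12]. Additive randomized encodings were introduced by Halevi et al. [13], and Bitansky et al. [14] proved that statistical ones exist for all finite functions. Lemma 4 is a two-party variant of that theorem, which we prove in the form we need from a protocol of Feige, Kilian and Naor [15].

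## 3 Theoretical Analysis of Approximate Independence

We write $C,S$ for the encoded factors called $Z_C,Z_S$ in [1]. A **model** is a pair of independent random vectors $C,S$ in the closed unit ball of $\mathbb R^d$. We set
$$Z=C+S,\qquad Y=\mathbf 1\{S\ne0\},\qquad p=\mathbb P(Y=0)\in(0,1).$$
The model is **direct** if addition is injective on $\operatorname{supp}C\times\operatorname{supp}S$. It is **linear** if these supports lie in linear subspaces that meet only at $0$.

An **admissible encoder** is a Borel map $Z\mapsto(\hat C,\hat S)$ such that, almost surely, both codes lie in the unit ball and satisfy:

1. **Reconstruction:** $\hat C+\hat S=Z$.
2. **Pinning:** $\hat S=0$ if and only if $Y=0$.

We measure dependence and recovery by
$$\varepsilon=I(\hat C;\hat S),\qquad \operatorname{err}^2=\mathbb E\|\hat C-C\|^2=\mathbb E\|\hat S-S\|^2 .$$
Logarithms are natural, and $c,K$ denote positive absolute constants.

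### 3.1 Linear Direct Sums

> **Theorem 1 (Stability of Linear Sums).** In a linear model, every admissible encoder satisfies
> $$\operatorname{err}^2\le1024\,\varepsilon/p .$$
> For every $p\le1/2$, some linear model in $\mathbb R^2$ has admissible encoders with arbitrarily small $\varepsilon>0$ and $\operatorname{err}^2\ge c\,\varepsilon/p$.

The proof is in App. A.2.

### 3.2 Nonlinear Direct Sums

Without linearity, we must account for the complexity of the true separator $Z\mapsto C$. For a random vector $V$, let
$$\operatorname{app}_\Lambda(V)=\inf\big\{(\mathbb E\|F(Z)-V\|^2)^{1/2}:\ F:\mathbb R^d\to\mathbb R^d\text{ is }\Lambda\text{-Lipschitz}\big\}.$$
Thus $\operatorname{app}_\Lambda(C)$ is the best error that a $\Lambda$-Lipschitz separator could reach with full supervision.

> **Theorem 2 (Recovery Below the Threshold).** For every model, every admissible encoder with $\varepsilon\le p/2$, and every $\Lambda\ge1$,
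> $$\operatorname{err}\le2\operatorname{app}_\Lambda(C)+K\Big(\Lambda^d\,\frac\varepsilon p\,\log^2\frac p\varepsilon\Big)^{1/(d+4)} .$$
> The last term is read as $0$ when $\varepsilon=0$.

The proof is in App. A.3. If $C$ is a function of $Z$, then $\operatorname{app}_\Lambda(C)\to0$ as $\Lambda\to\infty$, so the case $\varepsilon=0$ is exact identifiability. Our main result shows that the power $\Lambda^d$ cannot be lowered.

> **Theorem 3 (Failure Above the Threshold).** Let $p\in(0,1/2]$ and $\eta\in(0,1)$.
>
> **(a)** For every $\gamma\in(0,1)$, every $d\ge1$ and every $\Lambda\ge\Lambda_0(\gamma,d,\eta)$, there are a direct model in $\mathbb R^d$ with background fraction $p$ and an admissible encoder such that
> $$\operatorname{app}_\Lambda(C)\le\eta,\qquad\operatorname{app}_\Lambda(\hat C)\le\eta,\qquad\varepsilon\le\Lambda^{-(1-\gamma)d},\qquad\operatorname{err}\ge c_\gamma .$$
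> Here $c_\gamma>0$ depends only on $\gamma$.
>
> **(b)** For every $d\ge K\log(2/\eta)$, the same holds with $\Lambda=K/\eta$, $\varepsilon\le2^{-d}$ and $\operatorname{err}\ge c$.

The proof is in App. B.6. The error is large relative to the common factor itself. In these models $C$ stays very close to one of two points, and $\hat C$ is close to the wrong one on at least $1/16$ of the target samples, for every $\gamma$.

The adversarial and cycle-consistency checks of [1] barely register this failure. Data processing gives $I(\hat C;Y)\le\varepsilon$. If codes from two independent samples are added and re-encoded, they are returned exactly with probability at least $1-\varepsilon$, by (1) below.

## 4 Construction

We construct one common law $\mu$ and two salient laws $\nu_1,\nu_2$ such that $\mu*\nu_1$ and $\mu*\nu_2$ are almost equal, but assign different common parts to the same sum. Closeness is measured by the Hellinger distance, $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The data follow $\nu_1$, and the encoder decodes as if they followed $\nu_2$. All lemmas are proved in App. B.

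> **Lemma 1 (Rival Encoder).** Let $\mu,\nu_1,\nu_2$ be laws on the ball of radius $1/8$, with $H(\mu*\nu_1,\mu*\nu_2)\le\kappa$ for some $\kappa\in(0,1/2]$. Suppose that Borel maps $\Phi_i$ satisfy $\Phi_i(c+t)=c$ for $\mu\otimes\nu_i$-almost every $(c,t)$. Take independent $C\sim\mu$, $S_1\sim\nu_1$ and $Y\sim\mathrm{Bernoulli}(1-p)$, and set $S=Y(o+S_1)$ with $o=\frac34e_1$. Then some admissible encoder has $\hat C\in\operatorname{supp}\mu$ almost surely, and
> $$\varepsilon\le24\kappa^2\log(1/\kappa),\qquad\mathbb P\big(\hat C\ne\Phi_2(Z-o)\mid Y=1\big)\le4\kappa^2 .$$

We build the three laws in two stages.

### 4.1 Stage 1: Two Readings of One Sum

Lipschitz maps can distinguish about $\Lambda^d$ cells of the unit ball. We therefore need an example on about $N$ points with $H^2\lesssim1/N$. Below, $N$ is of order $q^2$.

> **Lemma 2 (Finite Example).** Let $M$ be an odd prime, let $q=M^k$ with $k$ large enough, and let $\Gamma=\mathbb F_q^2\times\mathbb F_M$. There are random elements $A=(x,g)$ of $\{0,1\}\times\Gamma$ and $B_1,B_2$ of $\{0,\dots,M\}\times\Gamma$, with $A$ independent of each $B_i$, and maps $f_1,f_2:\mathbb Z\times\Gamma\to\{0,1\}$, such that the sums $\Sigma_i=A+B_i$ satisfy:
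> 1. $H(\operatorname{law}\Sigma_1,\operatorname{law}\Sigma_2)\le1/q$;
> 2. $\mathbb P(f_i(\Sigma_i)\ne x)\le1/q$ for $i=1,2$;
> 3. $\mathbb P(f_1(\Sigma_1)\ne f_2(\Sigma_1))\ge1/15$.

Sums of parabolas make the two laws agree except at four points, where they differ by $O(1/q)$. Placing a large common mass at those points lowers $H^2$ from order $1/q$ to order $1/q^2$. The next lemma transfers the example to Euclidean space at that accuracy.

> **Lemma 3 (Lifting).** Let $n\ge2$, $M\ge3$ and $R=K_0M\log M$, where $K_0\ge1$ is an absolute constant. There is a full-rank lattice $\mathbb L\subset\mathbb R^n$ of minimum distance at least $1$, and there are laws $D_g,D_g^+$ indexed by the cosets $g\in\mathbb L/M\mathbb L$, such that $D_g$ is supported on points of $g$ of norm at most $R$ and
> $$\operatorname{TV}(D_g*D_{g'},D^+_{g+g'})\le M^{-n}\quad\text{for all }g,g'.$$

### 4.2 Stage 2: Making Both Sums Direct

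After Stage 1, the sum does not determine its summands. We append tiny tags whose sum reveals them without revealing which salient law was used.

> **Lemma 4 (Additive Encoding; cf. [14]).** Let $\mathcal A,\mathcal B,\mathcal O$ be finite sets, let $\lambda(\cdot\mid a,b)$ be laws on $\mathcal O$, and let $\delta>0$. There are finitely supported laws $\alpha_a,\beta_b,\gamma_\omega$ on $\mathbb Z$ and a map $\operatorname{dec}:\mathbb Z\to\mathcal O$ such that, for all $a\in\mathcal A$ and $b\in\mathcal B$:
> 1. $\lambda(\operatorname{dec}(m)\mid a,b)>0$ for every $m\in\operatorname{supp}(\alpha_a*\beta_b)$;
> 2. $\operatorname{TV}\big(\alpha_a*\beta_b,\sum_{\omega\in\mathcal O}\lambda(\omega\mid a,b)\gamma_\omega\big)\le\delta$.

The tags are themselves ambiguous, so we tag them in turn, at ever finer scales.

> **Lemma 5 (Direct Perturbation).** Let $\mu^0,\nu_1^0,\nu_2^0$ be finitely supported laws on $\mathbb R^d$, and let $\rho>0$. By moving mass a distance at most $\rho$, one obtains laws $\mu,\nu_1,\nu_2$ such that addition is injective on each $\operatorname{supp}\mu\times\operatorname{supp}\nu_i$ and
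> $$H(\mu*\nu_1,\mu*\nu_2)\le H(\mu^0*\nu^0_1,\mu^0*\nu^0_2)+\rho .$$

## 5 An Explicit Example

Lemma 5 produces irregular supports. If $Z$ need only determine the factors almost surely, instability already occurs for polynomial images of uniform variables.

Let $x,y,\alpha,\beta$ be independent and uniform on $[0,1]$. Put $v(x)=(1,x,x^2)$, with derivative $v'$. For small $t>0$, define in $\mathbb R^5$
$$C=\tfrac1{32}\big(x,x^2,\alpha v(x)\big),\qquad S_\pm=\tfrac1{32}\big(y,y^2,\beta v(y)\pm t\,v'(y)\big).$$

> **Proposition 1 (Exchange of Attributes).** In the model with $S=Y(o+S_+)$, the sum $Z$ determines $(C,S)$ almost surely. Yet an admissible encoder with $\varepsilon=O(t\log^2(1/t))$ outputs $y/32$ instead of $x/32$ as the first coordinate of $\hat C$, on all but an $O(t\log(1/t))$ fraction of target samples.

*Proof.* The first two coordinates of $C+S_\pm$ give $x+y$ and $xy$. The functional $(w_0,w_1,w_2)\mapsto w_2-(x+y)w_1+xy\,w_0$ annihilates $v(x)$ and $v(y)$, and sends $v'(y)$ to $y-x$. For a known sign, the sum therefore determines $x$ and $y$, and then $\alpha$ and $\beta$ whenever $x\ne y$. This defines $\Phi_1$ and $\Phi_2$.

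Put $\theta=2t/(y-x)$. Then $t(v'(x)+v'(y))=\theta(v(y)-v(x))$. Hence $C+S_+$ at $(x,y,\alpha,\beta)$ equals $C+S_-$ at $(y,x,\beta+\theta,\alpha-\theta)$. This substitution is injective and preserves Lebesgue measure. It leaves the unit cube with probability at most $\mathbb E\min(1,2|\theta|)=O(t\log(1/t))$. Since $H^2\le2\operatorname{TV}$, Lemma 1 applies with $\kappa^2=Kt\log(1/t)$. $\square$

## 6 Conclusion and Future Work

For linear sums, the identifiability theorem of [1] has a dimension-free robust version. For nonlinear sums with a separator that is close in mean square to a $\Lambda$-Lipschitz map, the tolerable dependence is $\Lambda^{-d+o(1)}$. A small independence loss therefore cannot certify a high-dimensional decomposition without further structural assumptions, unless it is exponentially small.

Our examples are worst-case and make no claim about a particular trained network. Their separators and encoders are close to Lipschitz maps, and the threshold for exactly $\Lambda$-Lipschitz ones remains open. We also do not know whether the outer power $1/(d+4)$ is optimal, or whether $c_\gamma$ can be chosen independently of $\gamma$.

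## Appendix A: Upper Bounds

### A.1 Preliminaries

The distance $H$ is a metric. It contracts under Markov kernels and is jointly lower semicontinuous under weak convergence. It satisfies $H^2\le\operatorname{KL}$ and $H^2/2\le\operatorname{TV}\le H$. The triangle inequality in $L^2$ gives
$$\|g\|_{L^2(P)}\le\|g\|_{L^2(Q)}+\|g\|_\infty H(P,Q).\tag{1}$$
In particular, a $Q$-null event has $P$-probability at most $H(P,Q)^2$.

Let $\mu,\nu,\hat\mu,\hat\nu$ be the laws of $C,S,\hat C,\hat S$. Let $J$ be the law of $(\hat C,\hat S)$, and put $Q=\mu\otimes\hat\nu$. Given $\hat S=0$, the code $\hat C$ has law $\mu$. Hence $\varepsilon\ge p\operatorname{KL}(\mu\|\hat\mu)$, and
$$H(J,Q)\le H(J,\hat\mu\otimes\hat\nu)+H(\hat\mu,\mu)\le\kappa:=2\sqrt{\varepsilon/p}.\tag{2}$$
We write $\psi$ for the nearest-point projection onto the unit ball.

### A.2 Proof of Theorem 1

Let $\Pi$ be a linear map that vanishes on the common subspace and is the identity on the salient one. Draw $(C_0,T)\sim Q$, and put $\sigma=\Pi T$ and $X=C_0+T-\sigma$. The map $z\mapsto(z-\Pi z,\Pi z)$ sends $C_0+T$ to $(X,\sigma)$ and sends $Z$ to $(C,S)$. By (2) and the triangle inequality,
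$$H(\operatorname{law}(X,\sigma),\mu\otimes\nu)\le\kappa,\qquad H(\operatorname{law}(X,\sigma),\mu\otimes\operatorname{law}\sigma)\le2\kappa.\tag{3}$$

**Step 1: $T$ is nearly a function of $\sigma$.** Let $(C_0',T',X')$ be a conditionally independent copy of $(C_0,T,X)$ given $\sigma$. Applying the kernel $\sigma\mapsto T'$ to the second bound in (3) shows that the law of $(X,T')$ is within $2\kappa$ of $Q$, hence within $3\kappa$ of $J$.

Let $e$ be the salient output of the encoder. We have $e(c+t)=t$ for $J$-almost every $(c,t)$, so $\mathbb P(e(X+T')\ne T')\le9\kappa^2$. The sum $X+T'=C_0+T+T'-\sigma$ is symmetric in $T,T'$, and exchanging them preserves the law of $(C_0,T,T')$. Thus also $\mathbb P(e(X+T')\ne T)\le9\kappa^2$, and $\mathbb P(T\ne T')\le18\kappa^2$.

**Step 2: Bounding the leakage.** Let $g(c,t)=\psi((I-\Pi)(c+t))-c$. Then $\|g\|\le2$ on the supports of $J$ and $Q$, and $\operatorname{err}=\|g\|_{L^2(J)}$. Put $G=g(C_0,T)$ and $G'=g(C_0',T')$.

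If $T=T'$ and both $X,X'$ lie in the unit ball, then $G=G'=T-\sigma$. By Step 1 and (3), this fails with probability at most $20\kappa^2$. So
$$\mathbb E\|G-\mathbb E[G\mid\sigma]\|^2=\tfrac12\mathbb E\|G-G'\|^2\le160\kappa^2 .$$
Moreover, $\mathbb E[G\mid\sigma]=\mathbb E[\psi(X)\mid\sigma]-\int\psi\,d\mu$ has norm at most $2H(\operatorname{law}(X\mid\sigma),\mu)$. By (3), its mean square is at most $16\kappa^2$. Hence $\|g\|_{L^2(Q)}\le14\kappa$, and (1) gives $\operatorname{err}\le16\kappa=32\sqrt{\varepsilon/p}$.

**Step 3: Sharpness.** Let $g_0(x)=\sqrt{12}\,(\frac12-|x|)_+$. Take $C=Ue_1$, where $U$ has density $g_0^2$, and $S=\frac12Ye_2$. For $0<t\le p$, set $\hat C=C+tYe_1$ and $\hat S=Z-\hat C$. Then $\operatorname{err}^2=(1-p)t^2$. With $g_1=g_0(\cdot-t)$, bounding KL by $\chi^2$ gives
$$0<\varepsilon=I(\hat C;Y)\le p\int\frac{(g_0-g_1)^2(g_0+g_1)^2}{p\,g_0^2+(1-p)g_1^2}.$$
Where $g_0\le2g_1$, the integrand is $O(t^2)$. Elsewhere it is $O(t^2/p)$, and $0<g_0<2\sqrt{12}\,t$ confines this region to length $4t$. So $\varepsilon=O(pt^2)$. $\square$

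### A.3 Proof of Theorem 2

Put $L=C-\hat C$ and $\tau=4\sqrt{\varepsilon/p}$. By (2), $\int|d(J-Q)|\le\tau$. Since $\operatorname{err}\le2$, we may assume $\tau\le e^{-2}$ by enlarging $K$. If $\varepsilon=0$, run the argument with any small $\tau>0$ and let $\tau\to0$.

**Step 1: The leakage has small Fourier coefficients.** Fix $\xi\in\mathbb R^d$ and a unit vector $u$. For complex $\zeta$, put $e_\zeta(x)=\exp(i\langle\xi,x\rangle+\zeta\langle u,x\rangle)$ and define the entire functions
$$f(\zeta)=\tfrac16\int e_\zeta\,d\mu,\qquad g(\zeta)=\tfrac16\int e_\zeta\,d(\nu-\hat\nu).$$
On the closed unit disc, $|f|,|g|\le1$. Reconstruction gives $36fg=\int e_\zeta(c+t)\,d(J-Q)$, so $|fg|\le\tau$ there.

Let $\rho=1/\log(1/\tau)\le1/2$, and suppose $g(0)\neq0$. The functions $\log|f|$ and $\log|g|$ are subharmonic and nonpositive on the disc. The Poisson kernel at radius at most $\rho$ is at least $1-2\rho$. So, for $|\zeta|=\rho$,
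$$\log|f(\zeta)g(0)|\le(1-2\rho)\int_0^{2\pi}\log|fg|(e^{i\vartheta})\,\frac{d\vartheta}{2\pi}\le\log\tau+2 .$$
Cauchy's estimate gives $|f'(0)g(0)|\le e^2\tau\log(1/\tau)$, which also holds if $g(0)=0$ or $f\equiv0$. Now
$$36f'(0)g(0)=\int\langle u,c\rangle e^{i\langle\xi,c+t\rangle}\,d(\mu\otimes\nu-Q).$$
Replacing $Q$ by $J$ changes this by at most $\tau$ and turns it into $\mathbb E[\langle u,L\rangle e^{i\langle\xi,Z\rangle}]$. Treating real and imaginary parts separately, we obtain
$$\big\|\mathbb E[Le^{i\langle\xi,Z\rangle}]\big\|\le\beta:=400\,\tau\log(1/\tau)\quad\text{for all }\xi.\tag{4}$$

**Step 2: Smoothing the separator.** Let $F$ be $\Lambda$-Lipschitz with $\mathbb E\|F(Z)-C\|^2\le\eta^2$. Replace $F(z)$ by $\min\{1,(3-\|z\|)_+\}\,\psi(F(z))$. The new map is $2\Lambda$-Lipschitz, bounded by $1$ and supported in the ball of radius $3$. Its error is no larger.

Let $\phi$ be the density of $\mathcal N(0,h^2I/d)$. Then $\|F-F*\phi\|_\infty\le2\Lambda h$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
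$$\|F\|_{L^2(\mathbb R^d)}^2\|\phi\|_{L^2(\mathbb R^d)}^2\le3^d\Big(\frac{2\pi e}d\Big)^{d/2}\Big(\frac d{4\pi h^2}\Big)^{d/2}\le(4/h)^d .$$
Fourier inversion, Cauchy–Schwarz, Plancherel and (4) give
$$|\mathbb E\langle L,(F*\phi)(Z)\rangle|\le\beta(4/h)^{d/2}.$$

**Step 3: Conclusion.** Expanding the square,
$$\operatorname{err}^2=2\,\mathbb E\langle L,C\rangle+\mathbb E\|\hat C\|^2-\mathbb E\|C\|^2\le2\operatorname{err}\,(\eta+2\Lambda h)+2\beta(4/h)^{d/2}+\tau .$$
Let $r=(\beta^2\Lambda^d)^{1/(d+4)}$. If $r\le1$, choose $h=4r/\Lambda$. Then $\tau\le\beta(4/h)^{d/2}=r^2$, and solving the quadratic inequality gives $\operatorname{err}\le2\eta+18r$. This bound is trivial if $r>1$. Finally, $\beta^2\le K(\varepsilon/p)\log^2(p/\varepsilon)$, and we take the infimum over $F$. $\square$

## Appendix B: Lower Bound

### B.1 Proof of Lemma 1

Let $\varphi_i$ be the density of $P_i=\mu*\nu_i$ with respect to $P_1+P_2$, and let $G=\{\varphi_1\le4\varphi_2\}$. Off $G$ we have $\varphi_1\le4(\sqrt{\varphi_1}-\sqrt{\varphi_2})^2$, so $P_1(G^c)\le4\kappa^2$.

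Background samples have $\|Z\|\le1/8$ and target samples have $\|Z\|\ge1/2$. On the former, set $\hat C=Z$. On the latter, set $\hat C=\Phi_2(Z-o)$ if $Z-o\in G$, and $\hat C=\Phi_1(Z-o)$ otherwise. Always set $\hat S=Z-\hat C$.

Given $Y=1$, the law of $(\hat C,\hat S-o)$ is
$$J_1=\Big(\mathbf 1_G\frac{\varphi_1}{\varphi_2}\Big)(c+t)\,\mu\otimes\nu_2+\mathbf 1_{G^c}(c+t)\,\mu\otimes\nu_1 .$$
In particular, the encoder is admissible and $\hat C\in\operatorname{supp}\mu$. Put $\bar\nu=(1-\kappa^2)\nu_2+\kappa^2\nu_1$. The log-sum inequality gives
$$\operatorname{KL}(J_1\|\mu\otimes\bar\nu)\le\int_G\varphi_1\log\frac{\varphi_1}{\varphi_2}-\log(1-\kappa^2)+4\kappa^2\log\kappa^{-2}.$$
On $G$, the integrand is at most
$$\varphi_1-\varphi_2+\frac{(\varphi_1-\varphi_2)^2}{\varphi_2}\le\varphi_1-\varphi_2+9(\sqrt{\varphi_1}-\sqrt{\varphi_2})^2 .$$
Also $\int_G(\varphi_1-\varphi_2)\le0$. The divergence is therefore at most $11\kappa^2+8\kappa^2\log(1/\kappa)\le24\kappa^2\log(1/\kappa)$.

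Mutual information is at most the divergence of the joint law from any product law. The product $\mu\otimes(p\,\delta_0+(1-p)\,\delta_o*\bar\nu)$ gives $\varepsilon\le(1-p)\operatorname{KL}(J_1\|\mu\otimes\bar\nu)$. $\square$

### B.2 Proof of Lemma 2

**Step 1: Choice of parabolas.** Let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. Weil's bound [16, Theorem 5.41] states that $|\sum_u\chi(P(u))|\le(\deg P-1)\sqrt q$ for every nonconstant squarefree polynomial $P$. Hence
$$\sum_{u\in\mathbb F_q}\prod_{j=0}^{M-1}\big(1+(-1)^j\chi(u-j)\big)\ge q-2^MM\sqrt q .$$
The terms with $u\in\mathbb F_M$ contribute at most $M2^M$. So, for large $q$, some $u\notin\mathbb F_M$ satisfies $\chi(u-j)=(-1)^j$ for all $0\le j<M$.

Put $u_x=u+x$ for $x\in\{0,1\}$, and $v_y=y-u$ for $0\le y<M$. Since $u_1=u-(M-1)$ and $M$ is odd,
$$u_x+v_y=x+y,\qquad\chi(u_xv_y)=\chi(-1)(-1)^y.\tag{5}$$

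**Step 2: The laws.** Let $w=(0,1,0)\in\Gamma$, an element of order $M$, and let $s,t$ be independent and uniform in $\mathbb F_q$. Each of $A=(x,g)$ and $B_1=(y,g')$ is independently *spread* or *atomic*, with probability $1/2$ each.

| | spread | atomic |
|---|---|---|
| $A$ | $x$ uniform in $\{0,1\}$, $\ g=(u_xs,\,u_xs^2,\,1)$ | $x=0$, $\ g$ uniform among the multiples of $w$ |
| $B_1$ | $y$ uniform in $\{0,\dots,M-1\}$, $\ g'=(v_yt,\,v_yt^2,\,-1)$ | $y$ uniform in $\{0,M\}$, $\ g'=0$ |

Define $B_2$ like $B_1$, except that $w$ is added to $g'$ in the spread case. Write sums as $(j,a,b,m)\in\mathbb Z\times\mathbb F_q^2\times\mathbb F_M$.

**Step 3: The two sums are close.** Suppose both summands of $\Sigma_1$ are spread. Then $m=0$, $j=x+y$, and
$$jb-a^2=u_xv_y(s-t)^2.\tag{6}$$

If $0<j<M$, the map $(s,t)\mapsto(a,s-t)$ is a bijection. So $(a,b)$ has exactly $1+\chi(u_xv_y)\chi(jb-a^2)$ preimages. By (5), the two equally likely pairs $(x,y)=(0,j)$ and $(1,j-1)$ have opposite signs $\chi(u_xv_y)$. Therefore $(a,b)$ is exactly uniform given $j$.

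If $j\in\{0,M\}$, then $v_y=-u_x$, so $a=u_x(s-t)$ and $b=a(s+t)$. Each $(a,b)$ with $a\ne0$ has one preimage. The remaining $q$ pairs $(s,t)$ map to $(0,0)$.

Translation by $w$ thus preserves the spread–spread part of the law, except that it moves two atoms, each of mass $1/(8Mq)$. It preserves the part where $A$ is atomic and $B_1$ is spread. The parts with an atomic $B_i$ are identical by definition.

The laws of $\Sigma_1$ and $\Sigma_2$ therefore differ only at the four points $(j,0,b,0)$ with $j\in\{0,M\}$ and $b\in\{0,1\}$. The atomic–atomic part gives each of these points mass $1/(8M)$ under both laws. Hence
$$H^2=\frac4{8M}\big(\sqrt{1+1/q}-1\big)^2\le q^{-2}.$$

**Step 4: The decoders.** Set $f_1(j,a,b,m)=1$ in the following cases, and $f_1=0$ otherwise:

- $m=1$ and $j\in\{1,M+1\}$;
- $m=0$, $a\ne0$ and $j=M$;
- $m=0$, $a\ne0$, $0<j<M$ and $\chi(jb-a^2)=\chi(-1)(-1)^{j-1}$.

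By (5) and (6), $f_1(\Sigma_1)=x$ unless both summands are spread and either $a=0$ or $s=t$. This exception has probability at most $1/(2q)$.

Set $f_2(j,a,b,m)=f_1(j,a,b-1,m)$. If $B_1$ and $B_2$ use the same randomness, then $f_2(\Sigma_2)=f_1(\Sigma_1)$. Indeed, the shifts cancel when $B_i$ is spread, and the decoders ignore $b$ when $B_i$ is atomic. This proves claim 2.

With probability $(M-1)/(4M)\ge1/6$, both summands of $\Sigma_1$ are spread and $0<j<M$. Given this event, $j$ and $a$, the value $r=jb-a^2$ is uniform. The decoders disagree if $a\ne0$ and $\chi(r)\chi(r-j)=-1$. Since $\sum_r\chi(r(r-j))=-1$, exactly $(q-1)/2$ values of $r$ qualify. The probability of disagreement is at least $(1-1/q)^2/12\ge1/15$ for large $q$. $\square$

### B.3 Proof of Lemma 3

By the Conway–Thompson theorem [17, Ch. II, Theorem 9.5], every $\mathbb R^n$ contains a self-dual lattice of minimum distance at least $\sqrt{c_0n}$, for an absolute $c_0\in(0,1]$. Dividing it by $\sqrt{c_0n}$ gives a lattice $\mathbb L$ of minimum distance at least $1$, whose dual has minimum distance at least $c_0n$.

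Put $G_r(x)=e^{-\pi\|x\|^2/r^2}$ and $s^2=10M^2\log M/(\pi c_0^2n)$. For $r\ge s/\sqrt2$ and any $t\in\mathbb R^n$, Poisson summation gives
$$\sum_{x\in t+M\mathbb L}G_r(x)=\frac{r^n}{\det(M\mathbb L)}(1+\theta),\qquad|\theta|\le\sum_{j\ge1}(2j+3)^nM^{-5nj^2}\le M^{-2n}.\tag{7}$$
Here we used the packing bound that at most $(2j+3)^n$ dual points have norm below $(j+1)c_0n$.

Let $\tilde D_g$ and $D_g^+$ be the laws on $g$ proportional to $G_s$ and $G_{\sqrt2s}$, respectively. We have
$$G_s(x)G_s(z-x)=G_{\sqrt2s}(z)\,G_{s/\sqrt2}(x-z/2).$$
Summing over $x\in g$ and using (7) gives $\operatorname{TV}(\tilde D_g*\tilde D_{g'},D^+_{g+g'})\le2M^{-2n}$.

By (7) again, $\int e^{\pi\|x\|^2/(2s^2)}\,d\tilde D_g\le2^{n/2+1}$. With $K_0=3/c_0$, Markov's inequality gives
$$\tilde D_g(\|x\|>R)\le2^{n/2+1}M^{-4n}\le M^{-2n}.$$
Let $D_g$ be $\tilde D_g$ conditioned on $\|x\|\le R$. The total error is at most $4M^{-2n}\le M^{-n}$. $\square$

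### B.4 Proof of Lemma 4

We describe $\alpha_a$ and $\beta_b$ as the laws of messages sent by two parties holding $a$ and $b$.

**Step 1: With a shared key [15].** Identify $\mathcal B$ and $\mathcal O$ with cyclic groups. A key consists of independent values $g(a,b)\sim\lambda(\cdot\mid a,b)$ for all pairs $(a,b)$, a uniform $j\in\mathcal B$, and uniform $r_i\in\mathcal O$ for $i\in\mathcal B$. The parties send
$$\big(g(a,i+j)+r_i\big)_{i\in\mathcal B}\qquad\text{and}\qquad(b-j,\ r_{b-j}).$$
Entry $b-j$ of the first message, minus $r_{b-j}$, equals $g(a,b)$. Given $g$, the first message and $b-j$ are independent and uniform. So the conditional law of the pair depends only on the value $g(a,b)$.

Up to total variation $\delta/3$, the key can be generated from some number $k$ of fair bits, using only keys of positive probability. Write the two messages in disjoint coordinates of a finite vector space $V$ over $\mathbb F_3$, so that their sum records the pair.

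**Step 2: Removing the key.** The parties independently draw uniform $x,y\in\{1,\dots,N\}^k$, where $N\ge3k/\delta$. A *slot* is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of subsets of $\{1,\dots,N\}$, each of size one or two. Each party writes an element of $V$ in every slot.

- If $x_i\in\sigma_i$ for all $i$, the first party writes its message for the key bits $\mathbf 1\{x_i=\min\sigma_i\}$.
- If $y_i\in\sigma_i$ for all $i$, the second party writes its message for the key bits $\mathbf 1\{y_i=\max\sigma_i\}$.
- In all its other slots, each party writes independent uniform elements.

In further coordinates, the first party writes the indicator vector of each $x_i$. The second writes that of $y_i$ in the same place.

The sum over $\mathbb F_3$ reveals the slot $\sigma^*=(\{x_i,y_i\})_i$. In this slot both parties use the same key bits, even when some $x_i=y_i$. So the sum always decodes to an output of positive $\lambda(\cdot\mid a,b)$-probability.

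Except with probability $\delta/3$, we have $x_i\ne y_i$ for all $i$. In that case the key bits are fair and independent given $\sigma^*$. Every other slot receives a uniform element from at least one party. The sum is then obtained from the message pair of Step 1 by a kernel that does not depend on $(a,b)$.

**Step 3: Passing to integers.** View both messages as vectors in $\{0,1,2\}^D$, and let $\bar m$ be their sum modulo $3$. The second party adds $3W$, with $W$ uniform on $\{0,\dots,N'-1\}^D$ and $N'\ge3D/\delta$. Each coordinate has a carry of $0$ or $1$, so the integer sum is within total variation $\delta/3$ of $\bar m+3W$. Finally, read the vectors as integers in base $3N'+2$, where addition causes no carries.

Decoding remains correct on the whole support. Taking $\gamma_\omega$ to be the image of the output $\omega$ under the successive kernels gives claim 2. $\square$

### B.5 Proof of Lemma 5

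We define three independent Markov chains $C^n,S_1^n,S_2^n$, each finitely valued at every step, starting from the given laws. Put $Z_i^n=C^n+S_i^n$, and let $H_n$ be the Hellinger distance between the laws of $Z_1^n$ and $Z_2^n$.

**Step 1: One round of tags.** Let $\pi_i(\cdot\mid z)$ be the law of $C^n$ given $Z_i^n=z$. Where this is undefined, choose any law on $\operatorname{supp}C^n$. Apply Lemma 4 with
$$\mathcal A=\operatorname{supp}C^n,\qquad\mathcal B=\{(i,s):i\in\{1,2\},\ s\in\operatorname{supp}S_i^n\},\qquad\mathcal O=\mathcal A^2 .$$
On input $(c,(i,s))$, entry $i$ of the output is $c$, and the other entry is drawn from $\pi_{3-i}(\cdot\mid c+s)$. Choose $\delta$ so that $2\sqrt{2\delta}\le2^{-n-1}\rho$.

Draw $U\sim\alpha_{C^n}$ and $V_i\sim\beta_{(i,S_i^n)}$, and set
$$C^{n+1}=C^n+t_nUe_1,\qquad S_i^{n+1}=S_i^n+t_nV_ie_1 ,$$
where $t_n>0$ is chosen below. Given $Z_i^n=z$, the law of $U+V_i$ is within total variation $\delta$ of
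$$\sum_{c_1,c_2}\pi_1(c_1\mid z)\,\pi_2(c_2\mid z)\,\gamma_{(c_1,c_2)} .$$
This kernel does not depend on $i$. Hence $H_{n+1}\le H_n+2^{-n-1}\rho$.

**Step 2: The limit.** Start from $\rho_{-1}=\rho$. Choose $0<\rho_n\le\rho_{n-1}/2$ so that, for each $i$, distinct values of $Z_i^n$ are at least $10\rho_n$ apart. Choose $t_n$ so that all increments in round $n$ have norm at most $\rho_n$.

The chains converge uniformly. Each moves by at most $2\rho_n$ from step $n$ on, and by at most $\rho$ in total. Let $\mu,\nu_1,\nu_2$ be the limit laws. Lower semicontinuity gives the Hellinger bound.

**Step 3: Directness.** Call a trajectory *possible* if all its initial segments have positive probability. The possible trajectories of a chain form a compact space on which the limit map is continuous. So every point in the support of a limit law is the limit of a possible trajectory.

Fix $i$, and take possible trajectories $c^n\to c$ and $s^n\to s$ of $C^n$ and $S_i^n$. The point $c+s$ is within $4\rho_n$ of $c^n+s^n$, so it determines $c^n+s^n$ for every $n$. Consecutive differences give the value of $U+V_i$ in every round. By Lemma 4(1), entry $i$ of its decoding is $c^n$. Thus $c+s$ determines $c$. $\square$

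### B.6 Proof of Theorem 3

Fix an odd prime $M$. Take $q=M^k\ge\max(2000,\eta^{-2})$ large enough for Lemma 2, and put $n=2k+1$.

**Step 1: Lifting.** Identify the additive group $\Gamma\cong\mathbb F_M^n$ with $\mathbb L/M\mathbb L$. In each of $A,B_1,B_2$, replace the $\Gamma$-component $g$ by an independent sample from $D_g$. By Lemmas 2 and 3, the two lifted sums are at Hellinger distance at most
$$1/q+2\sqrt{2M^{-n}}\le3/q .$$

**Step 2: Embedding.** Put $\ell=1/(16M)$ and $r=\ell\eta/20$. In Steps 4 and 5 we choose a linear map $T:\mathbb R^n\to\mathbb R^d$ and a number $h\in(0,r]$ such that
$$\|T\|\le r/R,\qquad\|T\xi\|\ge h\quad\text{for all }\xi\in\mathbb L\text{ with }0<\|\xi\|\le4R.\tag{8}$$
Consider the additive map $\iota(j,\xi)=\ell je_1+T\xi$ on $\mathbb Z\times\mathbb L$. It sends distinct pairs with $\|\xi\|\le2R$ to points at least $h$ apart, because $\ell-4r\ge h$.

Push the three lifted laws forward by $\iota$, and apply Lemma 5 with $\rho=\min(h/8,1/q)$. The resulting laws lie in the ball of radius $1/8$. Addition is injective on the compact products of their supports, so continuous maps $\Phi_i$ exist on the two sumsets; extend them by zero. Lemma 1 with $\kappa=4/q$ gives a model and an admissible encoder with
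$$\varepsilon\le Kq^{-2}\log q.\tag{9}$$
The model is direct, since background and target sums lie in disjoint balls. Both $C$ and $\hat C$ stay within $2r$ of $\{0,\ell e_1\}$.

**Step 3: Lipschitz approximations and the error.** Let $F_i$ be the identity on the ball of radius $1/8$ about $0$. For $0\le j\le M+1$ and $\xi\in\mathbb L$ with $\|\xi\|\le2R$, let $F_i$ take the constant value
$$\ell\,f_i(j,\ \xi\bmod M\mathbb L)\,e_1$$
on the ball of radius $h/4$ about $o+\iota(j,\xi)$. These small balls are at least $h/2$ apart, and at least $3/8$ from the first ball. So $F_i$ is Lipschitz with constant $\Lambda_k=2\ell/h$. It extends to $\mathbb R^d$ with the same constant by Kirszbraun's theorem.

On the background, $F_1(Z)=C$ and $F_2(Z)=\hat C$. Now condition on $Y=1$. Lemma 2(2) gives
$$\mathbb P\big(\|F_1(Z)-C\|>2r\big)\le1/q .$$
It also shows that $\|F_2(o+z)-\Phi_2(z)\|>2r$ has probability at most $1/q$ under $\mu*\nu_2$, hence at most $5/q$ under $\mu*\nu_1$. Lemma 1 then gives
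$$\mathbb P\big(\|F_2(Z)-\hat C\|>2r\big)\le5/q+64/q^2\le6/q .$$
Both distances are always at most $2\ell$. So, for all $\Lambda\ge\Lambda_k$,
$$\max\{\operatorname{app}_\Lambda(C),\operatorname{app}_\Lambda(\hat C)\}\le2r+2\ell\sqrt{6/q}\le\eta .$$

By Lemma 2(3), $\|F_1(Z)-F_2(Z)\|=\ell$ with conditional probability at least $1/15$. With conditional probability at least $1/15-7/q\ge1/16$, the vectors $C$ and $\hat C$ therefore lie within $2r$ of different points of $\{0,\ell e_1\}$. They are then at least $\ell/2$ apart. Since $p\le1/2$, this gives $\operatorname{err}\ge\ell/12$, a bound that depends only on $M$.

**Step 4: Part (a).** Since $R=K_0M\log M$, we can choose $M=M(\gamma)$ with
$$\frac{\log M}{\log(9R)}>1-\gamma .$$
Let $T_0$ be a $d\times n$ standard Gaussian matrix, and put $h_0=\frac14(9R)^{-n/d}$. At most $(9R)^n$ lattice points have norm at most $4R$. Each nonzero one satisfies $\mathbb P(\|T_0\xi\|<h_0)\le h_0^d$, so the union of these events has probability at most $1/4$. Markov's inequality for the Frobenius norm gives $\mathbb P(\|T_0\|^2>2nd)\le1/2$.

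Choose $T_0$ outside both events. Then (8) holds with
$$T=\frac{rT_0}{R\sqrt{2nd}},\qquad h=\frac{rh_0}{R\sqrt{2nd}} .$$
As $k\to\infty$, we have $\log\Lambda_k\sim(n/d)\log(9R)$, while (9) gives $\log(1/\varepsilon)\ge(1-o(1))\,n\log M$.

Given a large $\Lambda$, take the largest $k$ with $\Lambda_k\le\Lambda$. Then $\log\Lambda\sim\log\Lambda_k$, and the choice of $M$ yields $\varepsilon\le\Lambda^{-(1-\gamma)d}$.

**Step 5: Part (b).** Take $M=3$, and let $n$ be the largest odd integer with $n\le d$. Let $T$ be $r/R$ times the inclusion $\mathbb R^n\subset\mathbb R^d$. Then (8) holds with $h=r/R$, so $\Lambda_k=40R/\eta$, where $R$ is now an absolute constant.

We have $q^2=3^{n-1}\ge3^{d-2}$. For $d\ge K\log(2/\eta)$, the requirements on $q$ are met, and (9) gives $\varepsilon\le2^{-d}$. $\square$
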